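# Logistic Varying Coefficient Models with Endogenous Functional Random Effects: Minimax Exponents up to Smoothness Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ individuals gives a binary response at a fixed number $m$ of independent uniform times. The log odds contain sparse $\beta$-smooth varying coefficients and an $\alpha$-smooth individual function, $1\le\alpha\le\beta$, which may depend arbitrarily on the individual's covariate distribution. Given the individual, the covariates are bounded, nondegenerate and independent across visits. In fixed dimension, with at least two active covariates allowed, we show that the minimax squared error at a point is of order $n^{-2/(2+1/r+1/\beta)}$. Here $r=1$ for $m=2$ and every $\alpha$. Up to logarithmic factors, $r=(2\alpha+1)/3$ for every $m\ge3$ and $\alpha\le2$. For $m\ge3$ and $\alpha>2$, we obtain bounds with $r=5/3$ and $r=5\alpha/6$. Thus, when $\alpha>1$, no fixed number of visits recovers the value $r=\alpha$ that the linear model attains for constant coefficients. Our estimator also applies in high dimensions.

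## 1 Introduction

Let binary responses be recorded over time according to

$$P(y_{i,j}=1\mid z_{i,j},t_{i,j},\xi_i)=\Lambda\big(z_{i,j}^\top\gamma(t_{i,j})+\xi_i(t_{i,j})\big),\qquad i\le n,\ j\le m,\tag{1}$$

where $\Lambda(a)=1/(1+e^{-a})$. The vector $z_{i,j}\in\mathbb R^q$ holds the covariates at time $t_{i,j}\in[0,1]$, and $\gamma(\cdot)$ is the object of interest. The functional random effect $\xi_i(\cdot)$ is endogenous: its relation to the distribution of the individual's covariates is unrestricted. Two special cases indicate the scope of the model.

1. If $\gamma$ and all $\xi_i$ are constant in time, then (1) is the fixed effects logit model. Conditioning on $y_{i,1}+y_{i,2}$ removes $\xi_i$ and gives a root-$n$ estimator (Andersen, 1970; Chamberlain, 1980).
2. If the first covariate is a treatment indicator, then $\gamma_1(t)$ is a conditional log odds ratio. The function $\xi_i$ may be an unmeasured state, such as disease severity, that drifts over time and drives both treatment and outcome.

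Law and Ritov (2021) study the linear version of (1). They remove $\xi_i$ by differencing observations at most $h$ apart, which leaves a bias of order $h$. In the linear model, signed weights reduce this bias to $h^\alpha$ when $\xi_i$ has $\alpha$ derivatives, without changing the order of the variance (Example 1). Conditioning is the logistic counterpart of differencing, so one might expect the same improvement in (1). We show that it is impossible, and we find what replaces it.

A bias of order $h^r$, together with $\beta$-smooth coefficients, leads to the pointwise squared error

$$\mathcal R_n(r)=n^{-2/(2+1/r+1/\beta)}.$$

We assume that $m$ is fixed, that $1\le\alpha\le\beta\le\infty$, and that the times are uniform and independent of the individual. Given the individual, the covariates are bounded, nondegenerate and independent across visits. For fixed $q$, with at least two active covariates allowed, we prove the following.

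- With two visits, the minimax risk is of order $\mathcal R_n(1)$ for every $\alpha$. Conditioning on close pairs is optimal, and smoothness beyond Lipschitz continuity is of no use.
- With $m\ge3$ visits and $\alpha\le2$, the minimax risk is $\mathcal R_n((2\alpha+1)/3)$ up to a power of $\log n$. A new estimator based on three visits attains it, and further visits do not change the exponent.
- With $m\ge3$ and $\alpha>2$, it lies between $\mathcal R_n(5\alpha/6)$, up to logarithms, and $\mathcal R_n(5/3)$. We do not determine the exponent in this case.

The same exponents hold with $s$ active covariates out of $q$ whenever $s\log q=n^{o(1)}$. For constant coefficients, fixed $q$ and $\alpha=2$, the squared errors compare as follows.

| Model | Visits | Squared error |
|---|---|---|
| Linear | $m\ge2$ | $n^{-4/5}$ is attainable |
| Logistic | $m=2$ | $n^{-2/3}$ is minimax |
| Logistic | any fixed $m\ge3$ | $n^{-10/13}$ is minimax up to logarithms |

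We know of no earlier minimax result for (1). The theories of Cai and Yuan (2011) and Klopp and Pensky (2015) concern continuous responses without endogeneity. Datta and Stein (2025) characterize consistent estimation of a slope under smooth confounding of Gaussian fields. For logit models, Honoré and Kyriazidou (2000) use kernel weighted conditional likelihoods, and Dano, Honoré and Weidner (2025) study exact elimination of general finite-dimensional fixed effects.

The closest methods come from variance estimation. Robins et al. (2008) use close pairs and develop higher order bias corrections. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct a close pair with observations at a second, larger scale. We borrow that idea. In a short panel most pairs have no such neighbor, so our correction is inverse probability weighted, and it must also reproduce an unobserved logistic weight.

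Like Aronow and Lopatto, we obtain lower bounds by absorbing signed corrections into probability measures. Their argument perturbs an unknown design density. Here the density of the times is known, and the obstruction comes from the logistic link.

### 1.1 Organization of the Paper

Section 2 gives the estimator and its risk. Section 3 gives the lower bound, which is the main result, and the comparison with the linear model. The proofs are in the Supplement.

### 1.2 Notation and Definitions

For $a\ge1$ and $k=\lceil a\rceil-1$, the norm $\|f\|_{C^a}$ is $\sum_{j\le k}\|f^{(j)}\|_\infty$ plus the Hölder constant of order $a-k$ of $f^{(k)}$. The value $\beta=\infty$ stands for constant coefficients, with $\|\gamma_l\|_{C^\beta}=|\gamma_l|$. Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $m,\alpha,\beta$ and the numbers $L,\kappa$ below.

## 2 Two-Stage Estimation

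Visits are labelled in the order in which their times are drawn, rather than chronologically. Drop the index $i$ and put

$$o_j=e^{z_j^\top\gamma(t_j)},\quad \eta_j=e^{\xi(t_j)},\quad w_j=\frac1{1+o_j\eta_j},\quad U_j=1-y_j,\quad V_j=\frac{y_j}{o_j}.$$

Given the random effect, times and covariates, $U_j$ and $V_j$ have means $w_j$ and $w_j\eta_j$. The conditional logit residual for the first two visits is

$$S=\frac{o_1o_2}{o_1+o_2}(V_1U_2-U_1V_2),\qquad\text{with mean}\quad \frac{o_1o_2}{o_1+o_2}w_1w_2(\eta_1-\eta_2).\tag{2}$$

A third visit can estimate this mean. Let $k_H(t_1,\cdot)$ be the uniform density on $\{t\in[0,1]:H\le|t-t_1|\le2H\}$, and define

$$M=k_H(t_1,t_3)\,\frac{t_1-t_2}{t_1-t_3}\,\frac{o_1o_2}{o_1+o_2}\,(V_1U_3-U_1V_3)(U_2+o_3V_2).$$

Its conditional mean is

$$k_H(t_1,t_3)\,\frac{o_1o_2}{o_1+o_2}\,w_1w_2\,(t_1-t_2)\,\frac{\eta_1-\eta_3}{t_1-t_3}\cdot\frac{1+o_3\eta_2}{1+o_3\eta_3}.\tag{3}$$

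The factor $U_2+o_3V_2$ exchanges the unknown weight $w_3$ for $w_2$. Given $|t_1-t_2|\le h$, the second moment of $M$ is $O(h^2/H^3)$. We may therefore take $H=h^{2/3}$ without changing the order of the variance. For $\alpha\le2$, the remaining bias is of order $hH^{\alpha-1}=h^{(2\alpha+1)/3}$. Accordingly, set

$$\underline r=\begin{cases}1,&m=2,\\ \{2\min(\alpha,2)+1\}/3,&m\ge3.\end{cases}$$

Let $s_*=q\log(2q)$ for the low-dimensional estimator and $s_*=s\log(qn)$ for the high-dimensional one. For an exponent $r$, put

$$h=(s_*/n)^{1/(2r+1+r/\beta)},\qquad b=h^{r/\beta},\qquad H=h^{2/3},\qquad N=nhb.$$

Take $\lambda=0$ in the low-dimensional case. In the high-dimensional case take $\lambda=C_0\sqrt{\log(qn)/N}$, with $C_0$ a sufficiently large constant.

Fix $t_0\in[0,1]$ and let $I=[t_0-b,t_0+b]\cap[0,1]$. Let $E_i$ indicate that $t_{i,1},t_{i,2}\in I$ and $|t_{i,1}-t_{i,2}|\le h$. Stack the vectors $z_{i,j}\{(t_{i,j}-t_0)/b\}^k$, for integers $0\le k<\beta$, into $\Phi_{i,j}$, using only $k=0$ if $\beta=\infty$. Put $\Psi_i=\Phi_{i,1}-\Phi_{i,2}$ and

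$$l_i(a)=\mathbf 1\{y_{i,1}\ne y_{i,2}\}\{\log(1+e^a)-y_{i,1}a\}.$$

We estimate $\gamma(t_0)$ by the block $k=0$ of the least norm solution of the convex problem

$$\min_{\|\theta\|_1\le L}\ \frac1N\sum_iE_i\big\{l_i(\Psi_i^\top\theta)+\tilde M_i\Psi_i^\top\theta\big\}+\lambda\|\theta\|_1.\tag{4}$$

The first stage uses half of the individuals, with $r=1$ and $\tilde M_i=0$. As $t_0$ varies, it gives a curve $\tilde\gamma$. If $m=2$, set $\hat\gamma=\tilde\gamma$. If $m\ge3$, obtain $\hat\gamma$ from the other half, with $r=\underline r$ and with $\tilde M_i$ equal to $M_i$ evaluated at $\tilde\gamma$.

### 2.1 Assumptions

Fix $m\ge2$, $L>0$, $0<\kappa<1$ and $1\le\alpha\le\beta\le\infty$, with $\alpha$ finite.

**(A1)** The pairs $(\xi_i,Q_i)$ are independent and identically distributed, where $Q_i=(Q_{i,t})_{t\in[0,1]}$ is a measurable family of distributions on $[-1,1]^q$. The times are independent, uniform on $[0,1]$, and independent of these pairs.

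**(A2)** Given the pairs and the times, the $(z_{i,j},y_{i,j})$ are independent, $z_{i,j}\sim Q_{i,t_{i,j}}$, and $y_{i,j}$ has the success probability in (1).

**(A3)** Almost surely, $\|\xi_i\|_{C^\alpha}\le L$. Under every $Q_{i,t}$, we have $\operatorname{Cov}(z)\succeq\kappa I_q$ and $E zz^\top\preceq\kappa^{-1}I_q$.

**(A4)** At most $s\le q$ coordinates of $\gamma$ are nonzero, and $\sum_l\|\gamma_l\|_{C^\beta}\le L$.

Write $\mathcal P$ for the resulting class of distributions.

**Remark.** No smoothness of $t\mapsto Q_{i,t}$ is required, and $Q_i$ may depend on $\xi_i$ in any way. A bounded smooth intercept, or such a contribution from time invariant covariates, can be included in $\xi_i$.

### 2.2 Main Results

**Theorem 1.** *Assume (A1)–(A4) and $s_*\le cn$. Then, for every $t_0\in[0,1]$,*

$$E\|\hat\gamma(t_0)-\gamma(t_0)\|_2^2\le C\,(s_*/n)^{2/(2+1/\underline r+1/\beta)}.$$

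**Remark.** Integration over $t_0$ gives the same bound for the mean integrated squared error. The tuning uses the parameters of the class, and we do not address adaptation.

## 3 Lower Bounds

With many visits, numerous other corrections can be formed, at many scales. The next result limits all of them. Define

$$\bar r=\begin{cases}1,&m=2,\\ \max\{(2\alpha+1)/3,\ 5\alpha/6\},&m\ge3.\end{cases}$$

### 3.1 Main Results

**Theorem 2.** *Let $q\ge s\ge2$ and $t_0\in[0,1]$. For all large $n$, there are two distributions satisfying (A1)–(A4), with $\gamma_1(t_0)=\delta_n$ and $\gamma_1(t_0)=-\delta_n$, whose samples are at total variation distance at most $1/2$. Here*

$$\delta_n^2\ge c\,\mathcal R_n(\bar r)(\log n)^{-C}.$$

*Consequently,*

$$\inf_{\hat\gamma}\sup_{\mathcal P}E|\hat\gamma_1(t_0)-\gamma_1(t_0)|^2\ge c\,\mathcal R_n(\bar r)(\log n)^{-C}.$$

*The logarithmic factor is absent when $m=2$.*

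Since $\underline r=\bar r$ when $m=2$ or $\alpha\le2$, the two theorems give the following.

**Corollary 1.** *Assume (A1)–(A4), with $q\ge s\ge2$ fixed. If $m=2$, the minimax squared error at a point is of order $n^{-2/(3+1/\beta)}$. If $m\ge3$ and $\alpha\le2$, it is $\mathcal R_n((2\alpha+1)/3)$ up to a power of $\log n$. Both exponents persist when $s\log q=n^{o(1)}$.*

**Remark.** Theorem 2 also limits inference. An interval for $\gamma_1(t_0)$ with coverage $1-\tau$ over $\mathcal P$ has length at least $2\delta_n$ with probability at least $1/2-2\tau$ under either distribution. The same therefore holds for the width of a confidence band. We do not claim that the dependence on $s$ and $q$ in Theorem 1 is sharp.

**Example 1 (Linear responses).** Replace (1) by $y_{i,j}=z_{i,j}^\top\gamma+\xi_i(t_{i,j})+\epsilon_{i,j}$, with independent standard Gaussian errors, constant $\gamma$ and fixed $q$. Let $\mathsf P_h$ be the projection onto piecewise polynomials of degree less than $\alpha$ on cells of width $h$. Using its kernel, solve

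$$\frac1n\sum_i\mathsf P_h(t_{i,1},t_{i,2})\,z_{i,1}\{y_{i,1}-y_{i,2}-(z_{i,1}-z_{i,2})^\top\hat\gamma\}=0.$$

Let $\bar z(t)$ be the mean of $Q_{i,t}$. At the true $\gamma$, the left side has expectation $E\int\bar z(\xi-\mathsf P_h\xi)=O(h^\alpha)$. The matrix of the system has expectation

$$E\int\operatorname{Cov}_{Q_{i,t}}(z)\,dt+E\int(\bar z-\mathsf P_h\bar z)(\bar z-\mathsf P_h\bar z)^\top\succeq\kappa I_q.$$

All variances are $O(1/(nh))$. Taking $h\asymp n^{-1/(2\alpha+1)}$ gives $\|\hat\gamma-\gamma\|_2^2=O_P(\mathcal R_n(\alpha))$. Because $\bar r<\alpha$ whenever $\alpha>1$, two continuous responses per individual give a polynomially better rate than any fixed number of binary ones.

**Remark.** The proof of Theorem 2 rests on identity (S7) below. It says that a rough change in $\xi_i$, which is forbidden, can be imitated by smooth changes in $\xi_i$ that are correlated with rough changes in $Q_i$. The imitation leaves traces at the other visits. We remove them recursively at coarser scales. Each step involves at least one more visit, so the recursion ends.

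## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B* 32, 283–301.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39, 2330–2355.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Rev. Econ. Stud.* 47, 225–238.

Dano, K., Honoré, B. E. and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

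Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68, 839–874.

Humphreys, J. E. (1972). *Introduction to Lie Algebras and Representation Theory*. Springer.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study. *Ann. Statist.* 43, 1273–1299.

Law, M. and Ritov, Y. (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 240–243.

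van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36, 614–645.

# Supplement

## S1 Some Technical Lemmata

This section sets up an algebra that records derivatives of one individual's likelihood. One visit is distinguished and placed at time zero. The symbol $e$ records a derivative at that visit, and each symbol $A_j$ or $B_j$ occupies one other visit. Section S3 makes the correspondence exact.

Write $r=\bar r$, let $\varepsilon$ be small, and put $\ell=\varepsilon^{r/\alpha}$. The relation $\lesssim$ hides a factor $C\log^C(1/\varepsilon)$ if $m\ge3$, and only a constant if $m=2$.

Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. On $[-1,1]$, define

$$\chi_d(t)=\chi(t/d),\qquad f_d=\chi_{2d}-\chi_d,\qquad\psi_H(t)=t\chi_H(t).$$

Let $|\phi|_a$ be the infimum of $\sum_k(1+|k|)^a|c_k|$ over expansions $\phi(t)=\sum_{k\in\mathbb Z}c_k\exp(\mathrm ikt)$ on $[-1,1]$. For $d,H=O(1)$ and $a\in\{0,\alpha\}$, scaling gives

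$$|\chi_d|_a+|f_d|_a=O(d^{-a}),\qquad|\psi_H|_a=O(H^{1-a}),\qquad|f_d/t|_0=O(1/d).$$

A *mark* is a measurable function bounded by a constant. One mark, $u$, is fixed throughout.

Consider the commutative algebra generated by $e$ and by symbols $A_0(f),A_1(f),A_2(f),B_0(f),B_1(f)$, each linear in $f\in L^2[-1,1]$. The *degree* of a monomial is its number of $A$ and $B$ factors. We set $e^2$ and all monomials of degree at least $m$ to zero. We use the Hilbert norm of $\mathbb R^2\otimes\bigoplus_{k<m}\operatorname{Sym}^k(L^2[-1,1]^5)$, so that $\|XY\|\le C\|X\|\|Y\|$. An expression has *radius* $\rho$ if all its arguments vanish outside $[-\rho,\rho]$.

Define a linear map $T_\phi$ by $T_\phi1=\phi(0)e$, $T_\phi e=0$ and

$$T_\phi\{A_j(f)Y\}=A_{j+1}(\phi f)Y+A_j(f)T_\phi Y,$$

with the same rule for $B_j$ and with $A_3=B_2=0$. On elements of radius $\rho$, its norm is $O(\sup_{|t|\le\rho}|\phi(t)|)$. Put $T=T_1$ and

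$$G(\phi)=-\tfrac12A_2(\phi)+A_1(u\phi)+B_1(\phi),\qquad D_\phi Y=T_\phi Y+G(\phi)Y.$$

Induction on $k$ gives, for $k\ge2$,

$$A_0(f)T^kY=T^k\{A_0(f)Y\}-kT^{k-1}\{A_1(f)Y\}+\tbinom k2T^{k-2}\{A_2(f)Y\}.\tag{S1}$$

**Definition S1.** A *word* is an expression

$$D_{\phi_1}\cdots D_{\phi_l}\{X_1(\omega_1f^{(1)})\cdots X_k(\omega_kf^{(k)})\},$$

where $X_i\in\{A_0,B_0\}$ and the $\omega_i$ are marks. Its *cost* is $\prod_i|\phi_i|_\alpha\prod_i|f^{(i)}|_0$. The cost of a finite linear combination of words is the sum of their costs, weighted by the absolute coefficients.

An element is *negligible* if its norm is $\lesssim\sqrt\varepsilon$. It is *good* if it differs negligibly from a combination of words of cost $\lesssim\varepsilon^{-r}$.

**Proposition S1.** *For every mark $\omega$ and every $X\in\{A_0,A_1,A_2,B_1\}$, the element $X(\omega\chi_{2\ell})$ is good. The words and their coefficients depend on $u,\omega$ only through the marks, which are $1$, $u$ or $\omega$. Factors $B_0$ carry the mark $1$, or possibly $\omega$ if $X=B_1$.*

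*Proof for $m=2$.* Let $f=\omega(\chi_{2\ell}-\chi_d)$, where $d=2^{-J}\ell\asymp\varepsilon$. The element $X(\omega\chi_d)$ is negligible. A geometric sum gives $|(\chi_{2\ell}-\chi_d)/t|_0=O(1/\varepsilon)$. The element $A_0(f)$ is a word. Terms of degree two vanish, so

$$A_1(f)=D_tA_0(f/t),\qquad B_1(f)=D_tB_0(f/t),$$

$$A_2(f)=2D_1D_tA_0(f/t)-D_1^2A_0(f).$$

All costs are $O(1/\varepsilon)$. ∎

For the rest of this section $m\ge3$, so that $5/6\le r/\alpha\le1$. For $\rho=O(1)$, write $W\in\mathcal C(K,\rho)$ if:

- $W$ has radius $O(\rho)$ and $\|W\|^2\lesssim\varepsilon/\rho$;
- $W$ differs negligibly from a combination of words of radius $O(\rho)$ and cost $\lesssim K\varepsilon^{-r}$.

Multiplying such a $W$ by an element of squared norm $O(\rho)$ gives a negligible element. The first lemma uses the truncation of Smolyak (1963).

**Lemma S1.** *If $W\in\mathcal C(K,\rho)$ and $K\lesssim\rho^{2\alpha}$, then $T^kW$ is good for each fixed $k$.*

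*Proof.* Choose $d=2^{-J}\asymp\rho$ such that $\chi_d=1$ on the supports in $W$. Then $D_{\chi_d}^kW-T^kW$ is negligible. Write $\chi_d=1-\sum_{j=1}^Jf_{2^{-j}}$. Give the constant the scale $1$ and give $f_{2^{-j}}$ the scale $2^{-j}$. Expand $D_{\chi_d}^kW$ into $(J+1)^k$ terms, and consider one with scales $d_1,\dots,d_k$.

If $\prod d_i\ge\rho^2$, the cost is multiplied by $O(\rho^{-2\alpha})$. The operators are bounded, so the negligible remainder stays negligible.

Suppose instead that $\prod d_i<\rho^2$. Each nonconstant function vanishes at zero and on the supports in $W$. It must therefore enter a new symbol created by $G$. Such a symbol carries at most two of the functions, because $A_3=B_2=0$. If it carries two, its squared norm is $O(\min(d_i,d_j))=O(\sqrt{d_id_j})$. If it carries one, its squared norm is $O(d_i)=O(\sqrt{d_i})$. The term thus has squared norm $O(\rho)\|W\|^2$ and is negligible. ∎

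Next let $W\in\mathcal C(K,\rho)$, and let $\rho_0\asymp\rho$ bound the radius of $W$ and of its words. Let $\rho_0\le d=O(\rho^{5/6})$, and put

$$f=\omega f_d,\qquad Z=A_0(f/t),\qquad\bar\rho=\rho/d,$$

$$H_0\asymp(\rho d)^{1/3},\qquad H_1\asymp d^{2/3},\qquad H_2\asymp\rho^{1/3}d^{1/9}.$$

Since $d=O(\rho^{3/5})$, we can arrange that $4d\le H_0\le H_1\le H_2/2=O(\bar\rho)$ and that $H_1/H_0$ is a power of two. Note that $\|Z\|^2=O(1/d)$.

Say that $X$ has *price* $\pi$ if $XW$ differs negligibly from a combination of words of radius $O(\bar\rho)$ and cost $\lesssim\pi K\varepsilon^{-r}$. If also $\bar\rho=O(\rho')$ and $\|X\|^2=O(\rho/\rho')$, then $XW\in\mathcal C(\pi K,\rho')$.

**Lemma S2.** *For $H_0\le H\le H_1$:*

1. *$A_0(f)$ has price $1$.*
2. *$A_1(f)$ and $B_1(f)$ have price $d^{-1}H_0^{1-\alpha}=O(d^{-\alpha})$.*
3. *$A_2(f_d)$ has price $d^{-\alpha}$.*
4. *$ZA_0(\psi_H)$, $ZA_1(\psi_H)$, $ZA_1(u\psi_H)$ and $ZB_1(\psi_H)$ have price $d^{-1}H_2^{1-\alpha}$.*
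5. *$X_H=A_1(f)-\tfrac12ZA_2(\psi_H)$ has price $d^{-1}H^{1-\alpha}$.*

*Proof.* Every listed element $X$ has norm $O(1)$. It suffices to find a linear map that takes the words of $W$ to words of radius $O(\bar\rho)$, multiplies their cost by $O(\pi)$, and differs from multiplication by $X$ by $O(\sqrt\rho)$ in operator norm on elements $Y$ of radius $\rho_0$.

A factor $A_0$ or $B_0$ whose argument vanishes on $[-\rho_0,\rho_0]$ commutes with every $D_\phi$ in those words. Multiplication by it therefore gives words. This proves claim 1.

We have

$$D_{\psi_H}(ZY)=\{A_1(f)+ZG(\psi_H)\}Y+ZT_{\psi_H}Y.\tag{S2}$$

The last term has squared norm $O(\rho^2/d)\|Y\|^2=O(\rho)\|Y\|^2$. Hence the element in braces has price $d^{-1}H^{1-\alpha}$. Since $\|ZG(\psi_{H_0})\|^2=O(H_0^3/d)=O(\rho)$, claim 2 follows for $A_1$. For $B_1$, use $B_0(f/t)$ in place of $Z$. Claim 3 follows from claim 2 and $D_{f_d}Y=G(f_d)Y$.

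For claim 4, let $\omega'\in\{1,u\}$ and $k=\omega'(\chi_H-\chi_{\rho_0})$. Replacing $\omega'\psi_H$ by $tk$ changes each multiplier by an element of squared norm $O(\rho^3/d)$. The factor $ZA_0(tk)$ can be inserted directly, at price $O(1/d)$. Moreover,

$$D_{\psi_{H_2}}\{ZA_0(k)Y\}=ZA_1(tk)Y+A_1(f)A_0(k)Y+ZA_0(k)G(\psi_{H_2})Y+ZA_0(k)T_{\psi_{H_2}}Y.$$

Relative to $\|Y\|^2$, the last three terms have squared norms $O(dH)$, $O(HH_2^3/d)$ and $O(H\rho^2/d)$. Each is $O(\rho)$. The same calculation applies with $B_0(k)$, which proves claim 4.

For claim 5, subtract $ZA_1(u\psi_H)+ZB_1(\psi_H)$ from the element in braces in (S2). ∎

On elements without $B$ symbols, define a linear map $F$ by $F1=0$, $Fe=1$ and

$$F\{A_j(f)Y\}=2A_{j-1}(f)Y+A_j(f)FY,\qquad A_{-1}=0.$$

The *weight* of $e^\iota\prod_iA_{j_i}(f^{(i)})$ is $2\iota-1+\sum_i(2j_i-2)$.

**Lemma S3.** *There are constants $c_j$ such that every $Y$ of weight $-1$ satisfies*

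$$T^2Y=\sum_{j=1}^{m-1}c_jT^{j+2}F^jY.$$

*Proof.* The maps $T$ and $F$ raise and lower the weight by two, and $TF-FT$ multiplies by the weight. They define a representation of $\mathfrak{sl}_2$, and $Y$ lies in a finite-dimensional subrepresentation. This is a direct sum of irreducibles, each with one-dimensional weight spaces $a,a-2,\dots,-a$ (Humphreys, 1972, Sections 6.3 and 7.2).

Those containing weight $-1$ have $a=2k+1$ with $0\le k<m$. On that weight space, $T^jF^j$ is a scalar $\lambda_{jk}$, which is nonzero exactly when $j\le k$. Solve the triangular system $\sum_{j=1}^kc_j\lambda_{jk}=1$ for $1\le k<m$. The identity then holds for these $k$. For $k=0$, both sides vanish. ∎

Put $r'=2\alpha-r\ge r$. Call $Y$ a *state at scale $\rho$* if it has no $B$ symbols, has weight $-1$, and satisfies

$$Y\in\mathcal C(\rho^r,\rho),\qquad F^jY\in\mathcal C(\rho^{r'},\rho)\quad(j\ge1).$$

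**Lemma S4.** *Let $Y$ be a state at scale $\rho$, and let $\rho_0\asymp\rho$ bound the radii involved. For $\rho_0\le d=O(\rho^{r/\alpha})$ and $f=\omega f_d$, the elements*

$$A_0(f)Y,\quad A_1(f)Y,\quad B_1(f)Y,\quad A_2(f)Y-A_0(f)T^2Y\tag{S3}$$

*are good. So is $TY$.*

*Proof.* We use downward induction on the least degree occurring in $Y$. At degree $m$, we have $Y=0$.

*Step 1: two inequalities.* For $H_0\le H\le H_1$, put $\rho_H=\rho d/H^3$. Then $\rho_{H_0}\asymp1$ and $\rho_{H_1}\asymp\bar\rho$. We claim that

$$d^{-1}H^{1-\alpha}=O\big((\rho_H/\rho)^r\big),\tag{S4}$$

$$\rho^rd^{-1}H_2^{1-\alpha}=O(\bar\rho^{\,r'}).\tag{S5}$$

The first says that $H^{3r+1-\alpha}=O(d^{r+1})$. It follows from $H=O(d^{2/3})$ and $r\ge(2\alpha+1)/3$.

For the second, use $d=O(\rho^{5/6})$. If $\alpha\le2$, the ratio of the two sides is of order

$$d^{11(\alpha-1)/9}\rho^{-(\alpha-1)}=O(\rho^{(\alpha-1)/54}).$$

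If $\alpha\ge2$, it is of order

$$d^{(19\alpha-16)/18}\rho^{-(2\alpha-1)/3}=O(\rho^{(23\alpha-44)/108}).$$

Both are bounded. Lemma S2, with (S4) at $H=H_0$, now shows that the first three elements in (S3) are good.

*Step 2: new states.* Up to a negligible element,

$$A_1(f)Y=X_{H_0}Y=X_{H_1}Y+\sum_{H=2H_0,4H_0,\dots,H_1}(X_{H/2}-X_H)Y.$$

Let $X$ be one of the multipliers on the right, and let $H$ be its scale. Then $\|X\|^2=O(H^3/d)=O(\rho/\rho_H)$, and the same bound holds for $F^iX$. We check that $XY$ is a state at scale $\rho_H$.

Multiplication by $X$ preserves weight. Lemma S2 and (S4) give $XY\in\mathcal C(\rho_H^r,\rho_H)$. Next,

$$F^j(XY)=\sum_{i=0}^j\tbinom ji(F^iX)(F^{j-i}Y).$$

For $i\ge1$, the element $F^iX$ is a combination of $A_0(f)$ and the elements in claim 4 of Lemma S2. Its price is therefore $d^{-1}H_2^{1-\alpha}$. By (S5), the term $i=j\ge1$ lies in $\mathcal C(\rho_H^{r'},\rho_H)$. So do the terms $i<j$, by (S4) and $\rho^{r'}(\rho_H/\rho)^r=O(\rho_H^{r'})$.

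Thus $XY$ is a state of higher least degree. By induction, $T\{A_1(f)Y\}$ is good.

*Step 3: the last element of (S3).* We have $A_0(f)Y\in\mathcal C(\rho^r,\bar\rho)$ and $\rho^r=O(\rho^{\alpha/3})=O(\bar\rho^{\,2\alpha})$. So $T^2\{A_0(f)Y\}$ is good by Lemma S1. By (S1), so is

$$A_2(f)Y-A_0(f)T^2Y=2T\{A_1(f)Y\}-T^2\{A_0(f)Y\}.$$

*Step 4: the element $TY$.* For $j\ge1$ and $i=0,1,2$, Lemma S2 gives $A_i(f_d)F^jY\in\mathcal C(\rho^{r'}d^{-\alpha},\bar\rho)$. Here

$$\rho^{r'}d^{-\alpha}=\bar\rho^{\,2\alpha}d^\alpha\rho^{-r}=O(\bar\rho^{\,2\alpha}).$$

Expand $T^2Y$ by Lemma S3, and then apply (S1) and Lemma S1. This shows that $A_0(f_d)T^2Y$ is good. By (S3), so is $G(f_d)Y$.

Finally, take $h=2^J\rho_0\asymp\rho^{r/\alpha}$. Then

$$TY=D_{\chi_h}Y-G(\chi_{\rho_0})Y-\sum_{j<J}G(f_{2^j\rho_0})Y.$$

The first term is good because $\rho^rh^{-\alpha}=O(1)$. The second is negligible, and the others are good. The induction has at most $m$ levels, so all accumulated factors are bounded by a fixed power of $\log(1/\varepsilon)$. ∎

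*Proof of Proposition S1 for $m\ge3$.* The element $Y=1$ is a state at scale $\varepsilon$, and $T^2Y=0$. Write $\chi_{2\ell}=\chi_{\rho_0}+\sum_df_d$, with $\rho_0\asymp\varepsilon$ and $d=\rho_0,2\rho_0,\dots,\ell$. The first term contributes a negligible element, and (S3) covers the others. The statements about marks follow from the explicit constructions above. ∎

## S2 Proofs for Section 2

We use the contraction argument for Lipschitz losses of van de Geer (2008), together with two standard facts (Boucheron et al., 2013, Chapters 11 and 12). First, composing with Lipschitz maps that vanish at zero multiplies an expected Rademacher supremum by at most twice the Lipschitz constant. Second, suppose $Z$ is the supremum in absolute value of centered independent sums, with summands bounded by $a$ and variances at most $v$. Then Bousquet's inequality gives $Z\le2EZ+C(\sqrt{vx}+ax)$ with probability at least $1-e^{-x}$.

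*Proof of Theorem 1.* We treat both stages together, conditioning on $\tilde\gamma$ in the second. Let $\mathcal L_n$ be the unpenalized objective in (4), and let $\mathcal L$ be its expectation. Note that $s_*/N=h^{2r}$ and $h\le b$.

Let $\theta^*$ contain the rescaled Taylor coefficients of $\gamma$ at $t_0$. It has $O(s)$ nonzero entries and $\|\theta^*\|_1\le L$. Also, $|\Phi_j^\top\theta^*-z_j^\top\gamma(t_j)|\le Lh^r$ for $t_j\in I$.

*Curvature.* Put $\|\Delta\|_\Psi^2=(hb)^{-1}E\{E_i(\Psi_i^\top\Delta)^2\}$. Condition on the individual, the times and $z_2$, and apply (A3) to $z_1$. If $\Delta(t)$ is the polynomial with rescaled coefficients $\Delta$, then

$$\|\Delta\|_\Psi^2\ge\frac cb\int_I\|\Delta(t)\|_2^2\,dt\ge c\|\Delta\|_2^2.$$

All true and fitted log odds are bounded. Hence the second derivative of $\mathcal L$ in direction $\Delta$ is at least $c\|\Delta\|_\Psi^2$ throughout the constraint set.

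*Bias.* At the true log odds, $-l_i'=S$. In the first stage, (2) is $O(h)$ when $E_i=1$.

In the second stage, the last ratio in (3) is $1+O(H)$. The difference quotients of $e^\xi$ at $(t_1,t_2)$ and $(t_1,t_3)$ differ by $O(H^{\min(\alpha,2)-1})$. After averaging over the third visit, $S-M$ therefore has conditional mean

$$O\big(hH^{\min(\alpha,2)-1}\big)=O(h^r).$$

Furthermore, on $E_i=1$,

$$|\tilde M-M|\le Ch^{1/3}k_H(t_1,t_3)\sum_{j\le3}|z_j^\top(\tilde\gamma-\gamma)(t_j)|.$$

By the Cauchy–Schwarz inequality, $|\nabla\mathcal L(\theta^*)^\top\Delta|\le B\|\Delta\|_\Psi$, where $B=O(h)$ in the first stage. In the second stage, Jensen's inequality for $k_H$ and (A3) give

$$EB^2\le Ch^{2r}+Ch^{2/3}\sup_tE\|\tilde\gamma(t)-\gamma(t)\|_2^2.\tag{S6}$$

*Noise.* Let $Z=\sup_{\|\theta\|_1\le L}\|\nabla\mathcal L_n(\theta)-\nabla\mathcal L(\theta)\|_\infty$. Each coordinate is $N^{-1}$ times a centered sum, with summands $O(h^{-1/3})$ and variance $O(N)$. Separate its value at $\theta=0$, symmetrize with signs $\sigma_i$, and apply contraction. The expected supremum of one coordinate is at most

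$$CN^{-1/2}+CE\Big\|\frac1N\sum_i\sigma_iE_i\Psi_i\Big\|_\infty\le C\sqrt{\log(2q)/N},$$

where the last step is Bernstein's inequality. Bousquet's inequality and a union bound give, for $x\ge\log(2q)$,

$$P\big\{Z>C(\sqrt{x/N}+h^{-1/3}x/N)\big\}\le Cqe^{-x}.$$

Since $h^{-2/3}s_*/N\le1$, it follows that $EZ^2\le C\log(2q)/N$. In the high-dimensional case we also get $P(Z>\lambda)\le Cn^{-2}$, and hence $E(Z-\lambda)_+\le C/n$.

*Conclusion.* Let $\Delta=\hat\theta-\theta^*$. Let $\mathcal S$ be the support of $\theta^*$ in the high-dimensional case, and the set of all coordinates otherwise. Optimality in (4) gives

$$c\|\Delta\|_\Psi^2\le B\|\Delta\|_\Psi+(Z+\lambda)\|\Delta_{\mathcal S}\|_1+(Z-\lambda)\|\Delta_{\mathcal S^c}\|_1.$$

Using $\|\Delta\|_1\le2L$ in the last term, we obtain $E\|\Delta\|_2^2\le C(EB^2+s_*/N)$.

The first stage therefore has risk $O(\tilde h^2)$ uniformly in $t_0$, where $\tilde h=(s_*/n)^{1/(3+1/\beta)}$. In the second stage $\tilde h\le h^{r-1/3}$, because

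$$(2r+1+r/\beta)-(r-\tfrac13)(3+1/\beta)=2-r+1/(3\beta)>0.$$

Thus (S6) is $O(h^{2r})$, and so is the risk. ∎

## S3 Proofs for Section 3

We keep the conventions of Section S1. Put $b=\varepsilon^{r/\beta}\ge\ell$ and $\varphi(t)=\chi_b(t-t_0)$.

### S3.1 A Polynomial Submodel

Let the first two covariates be $(v,v')\in\{\pm1\}^2$, with $\gamma_1=\delta\varphi$ and $\gamma_2=c_0=L/2$. The other covariates are independent signs with zero coefficients and play no further role.

Let $\mu(v')=1/(2+2e^{c_0v'})$, so that $\sum_{v'}\mu(v')e^{c_0v'y}=1/2$ for $y=0,1$. As $c_0\ne0$, there is a $\mu^*$ with $\sum_{v'}\mu^*(v')e^{c_0v'y}=y-1/2$. For numbers $u,x$ and a function $g$ of $v'$, define the table

$$p(v,v',y)=\tfrac12\big[\{1-ux+vg(v')\}\mu(v')+u\mu^*(v')\big]e^{c_0v'y}\{1+(2y-1)x\}.$$

Its entries sum to $(1-ux)+ux=1$. For small $(u,x,g)$, they are bounded below and $(v,v')$ is nearly uniform. The log odds are $c_0v'+\xi$, with $\xi=\log\{(1+x)/(1-x)\}$. Thus $x$ determines the random effect, whereas $u$ and $g$ affect only the covariate distribution.

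Let $\bar p$ be the table at $u=g=0$, and let $p^*$ be $\bar p$ with $\mu^*$ in place of $\mu$. Both are affine in $x$. Define

$$\mathsf A_j=\partial_x^j(p^*-x\bar p),\qquad\mathsf B_j=vg(v')\partial_x^j\bar p.$$

Then $p=\bar p+u\mathsf A_0+\mathsf B_0$, $\mathsf A_2=-2\partial_x\bar p$ and $\mathsf A_3=\mathsf B_2=0$. Consequently,

$$\partial_xp=-\tfrac12\mathsf A_2+u\mathsf A_1+\mathsf B_1.\tag{S7}$$

The tables $\bar p,\partial_x\bar p,p^*,\partial_xp^*$ form a basis of the tables that do not depend on $v$. Hence $\mathsf A_0,\mathsf A_1,\mathsf A_2$ span those among them with sum zero.

Let $\pi=\Lambda(c_0v'+\xi)$. With the covariate distribution held fixed, the derivative of the table in $\gamma_1$ at zero is

$$v(y-\pi)p=v\Gamma_0(v')\bar p+v\Gamma_1(v')\partial_x\bar p+J,\qquad J=g(v')(y-\pi)\bar p=\sum_{i=0}^2\omega_i\mathsf A_i.\tag{S8}$$

Indeed, for each $v'$, the tables $\bar p$ and $\partial_x\bar p$ span the functions of $y$, and $J$ has sum zero. The coefficients $\Gamma_i,\omega_i$ are bounded functions of small $(u,x,g)$.

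We now let these parameters be random functions of time. Take independent signs $\sigma_{i,k}$, for $i\in\mathbb Z$ and $k\ge1$. Call a bounded measurable random function on $[0,1]$ *local* if it uses finitely many signs and its value at $t$ uses only those with $|t/\ell-i|<1$. Values on sets at least $2\ell$ apart are then independent. Below, $E$ averages over the signs.

Give a local triple $\vartheta=(u,x,g)$ the norm

$$\|\vartheta\|_*=\max_{\text{signs}}\Big\{\|u\|_\infty+\|x\|_{C^\alpha}+\|g\|_\infty+\varepsilon^{-1/2}\big(\|Eg\|_\infty+\|x-Ex\|_\infty\big)\Big\}.$$

Let $\Theta$ be a ball about zero of sufficiently small constant radius. Every $\vartheta\in\Theta$ defines a finitely supported law of $(\xi_i,Q_i)$ satisfying (A3), since $\kappa<1$.

Write $P_\vartheta^\delta$ for the density of one individual's data, and $\dot P_\vartheta$ for its derivative in $\delta$ at zero. A subscript on $p$ or $J$, or on a table in parentheses, denotes evaluation at that visit. Then $P^0_\vartheta=E\prod_jp_j$ is a polynomial in $\vartheta$ of degree at most $3m$.

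The *odd part* of a function is taken with respect to changing all $v_j$ to $-v_j$. The norm $\|\cdot\|_2$ uses Lebesgue measure in the times and counting measure otherwise.

### S3.2 Hiding the Score

**Lemma S5.** *For every $\vartheta\in\Theta$, there is a countably supported positive measure $\nu_\vartheta$ on $\Theta$ such that, uniformly in $\vartheta$,*

$$\nu_\vartheta(\Theta)\lesssim\varepsilon^{-r},\qquad\Big\|\operatorname{odd}\Big(\dot P_\vartheta+\int P^0_{\vartheta'}\,\nu_\vartheta(d\vartheta')\Big)\Big\|_2\lesssim\sqrt{\varepsilon b}.$$

*Proof.* Call a function *removable* if this statement holds with it in place of $\dot P_\vartheta$. Signed measures may be used, because replacing $g$ by $-g$ changes the sign of $\operatorname{odd}(P^0)$.

*Step 1: derivatives.* For $\vartheta_1,\dots,\vartheta_k\in\Theta$ with $k\le3m$, consider the polynomial

$$(a_0,\dots,a_k)\mapsto P^0_{a_0\vartheta+\sum_ia_i\vartheta_i}.$$

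By interpolation, its mixed derivative in $a_1,\dots,a_k$ at $(1,0,\dots,0)$ is a fixed linear combination of its values on a grid in $\{\sum_i|a_i|\le1\}$. Those grid points give elements of $\Theta$. After rescaling, any mixed derivative of $P^0$ at $\vartheta$ in local directions $\vartheta_i$ is the integral of $P^0$ against a signed measure on $\Theta$ of mass $O(\prod_i\|\vartheta_i\|_*)$.

*Step 2: words.* For a local function $\Gamma(t,v')$ and a monomial $Y=e^\iota\prod_{i=1}^kX_i(\omega_if^{(i)})$, define

$$\langle\Gamma,Y\rangle=\sum_{j_0,\dots,j_k\text{ distinct}}(v\Gamma\partial_x^\iota\bar p)_{j_0}\prod_{i=1}^k\omega_i(t_{j_i})f^{(i)}(t_{j_i}-t_{j_0})(\mathsf X_i)_{j_i}\prod_{\text{other }l}p_l.$$

Here $\mathsf X_i$ is the table corresponding to the symbol $X_i$. Extend this linearly. We apply Section S1 for each value of $t_{j_0}$ and of the signs, with marks translated by $t_{j_0}$. Since all tables are bounded,

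$$\|E\langle\Gamma,Y\rangle\|_2\le C\sup\|\Gamma\|_2\,\sup\|Y\|.\tag{S9}$$

Differentiating $\prod_jp_j$ in the $g$-direction $\Gamma$ creates the factor at $j_0$. Further derivatives in $u$, or in directions proportional to $g$, create factors $\mathsf A_0$ or $\mathsf B_0$. They occupy distinct visits because $p$ is affine in $(u,g)$. By (S7), subsequent derivatives in $x$ act as the operators $D_\phi$.

Given a word, expand each of its smooth functions of $t-t_{j_0}$ in a Fourier series. Separate the two variables by the angle addition formulas, and absorb all factors in $t_{j_0}$ into $\Gamma$. This writes $E\langle\Gamma,\text{word}\rangle$ as an absolutely convergent sum of mixed derivatives of $P^0$.

Suppose that $\Gamma$ and the marks are local and bounded by a constant. Suppose also that $\|E\Gamma\|_\infty=O(\sqrt\varepsilon)$, and that $\|E(\omega g)\|_\infty=O(\sqrt\varepsilon)$ for each mark $\omega$ on a $B_0$. The products of the norms of the directions then sum to at most a constant times the cost of the word.

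Proposition S1, Step 1 and (S9) now show that

$$E\langle\Gamma,X(\omega\chi_{2\ell})\rangle\ \text{ is removable for } X\in\{A_0,A_1,A_2,B_1\},\tag{S10}$$

provided that such a $\Gamma$ vanishes outside an interval of length $O(b)$, and that $E(\omega g)=0$ if $X=B_1$.

*Step 3: the first two terms of the score.* By (S8),

$$\dot P_\vartheta=E\langle\varphi\Gamma_0,1\rangle+E\langle\varphi\Gamma_1,e\rangle+\sum_j\varphi(t_j)E\Big[J_j\prod_{l\ne j}p_l\Big].\tag{S11}$$

The first term is a derivative in a direction of norm $O(\varepsilon^{-1/2})$, so it is removable.

For the second, choose a smooth $\zeta$ supported in $[-1,1]$ with $\sum_i\zeta(t-i)^2=1$. Put $\sigma(t)=\sum_i\sigma_{i,k}\zeta(t/\ell-i)$, with an index $k$ not used by $\vartheta$. Then $E\sigma(t)^2=1$, and $E\sigma(t)\sigma(t')=0$ for $|t-t'|\ge2\ell$.

The mixed derivative of $P^0$ in the $g$-direction $\varphi\sigma\Gamma_1$ and the $x$-direction $\sigma$ equals

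$$E\langle\varphi\Gamma_1,e\rangle+E\langle\varphi\sigma\Gamma_1,G(\sigma\chi_{2\ell})\rangle.$$

These directions have norms $O(1)$ and $O(\ell^{-\alpha}+\varepsilon^{-1/2})=O(\varepsilon^{-r})$, so the sum is removable. Its second term is removable by (S10), since $E(\sigma\Gamma_1)=E(\sigma g)=0$. Hence so is its first.

*Step 4: the last term.* Let $I'$ be the $4\ell$-neighborhood of the support of $\varphi$. It has length $O(b)$. By (S10), with $\Gamma=g\mathbf 1_{I'}$ and marks $\varphi\omega_i$, the function

$$\sum_{j\ne k}\varphi(t_j)\chi_{2\ell}(t_j-t_k)\,E\Big[J_j(\mathsf B_0)_k\prod_{l\ne j,k}p_l\Big]\tag{S12}$$

is removable. We compare its odd part with that of the last term of (S11).

The table $J$ is even, and $\mathsf B_0$ is the odd part of $p$. Both are linear in $g$, with coefficients smooth in $x$. By the definition of $\Theta$, both have mean $O(\sqrt\varepsilon)$. Call two visits close if they are within $4\ell$, and fix $j$.

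- If no visit is close to $j$, its contribution to (S11) is $O(\sqrt\varepsilon)\varphi(t_j)$, and its contribution to (S12) is zero.
- If $\{j,k\}$ is the only close pair, the expectations factor over the other visits. Up to $O(\sqrt\varepsilon)\varphi(t_j)$, both odd parts equal $\varphi(t_j)E[J_j(\mathsf B_0)_k]\prod_{l\ne j,k}Ep_l$. The cutoff is harmless, because $E[J_j(\mathsf B_0)_k]=O(\varepsilon)$ when $|t_j-t_k|\ge2\ell$.
- All remaining configurations have at least two close pairs. None exist if $m=2$. If $m\ge3$, they have probability $O(\ell^2)=O(\varepsilon)$ given $t_j$, and both contributions are $O(\varphi(t_j))$.

The odd parts therefore differ by $O(\sqrt{\varepsilon b})$ in $L^2$. All three terms of (S11) are removable. ∎

### S3.3 Proof of Theorem 2

Let $K\lesssim\varepsilon^{-r}$ be an upper bound for $\varepsilon^{-r}$ and all the masses in Lemma S5. Let $\eta\lesssim\sqrt{\varepsilon b}$ bound all the errors. Suppose that $\delta K\le1/2$.

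Each correction introduces individuals whose own scores must be hidden, so we iterate. Let $\Pi_0$ be the unit mass at $\vartheta=0$, and put $\Pi_{k+1}=\delta\int\nu_\vartheta\,\Pi_k(d\vartheta)$. The sum $\sum_k\Pi_k$ is countably supported and has mass at most two. Its normalization $\Pi$ satisfies

$$\Pi=a\Pi_0+\delta\int\nu_\vartheta\,\Pi(d\vartheta)$$

for some $a>0$. Since $P^0_0$ is even,

$$\operatorname{odd}\int(P^0_\vartheta+\delta\dot P_\vartheta)\,\Pi(d\vartheta)=\delta\int\operatorname{odd}\Big(\dot P_\vartheta+\int P^0\,d\nu_\vartheta\Big)\Pi(d\vartheta).$$

The right side has norm at most $\delta\eta$.

Let $P_+=\int P^\delta_\vartheta\,\Pi(d\vartheta)$, and let $P_-$ be its image under $v_j\mapsto-v_j$. These densities have $\gamma_1=\delta\varphi$ and $\gamma_1=-\delta\varphi$, respectively. Both satisfy (A1)–(A3), and both satisfy (A4) when $\delta\le c\varepsilon^r$.

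The Taylor remainder in $\delta$ has norm $O(\delta^2\sqrt b)$, and $\delta\le\sqrt\varepsilon$. Since $P_-$ is bounded below,

$$\chi^2(P_+,P_-)\le C\|\operatorname{odd}(P_+)\|_2^2\lesssim\delta^2\varepsilon b.$$

Choose

$$\varepsilon=n^{-1/(2r+1+r/\beta)},\qquad\delta=c\varepsilon^r(\log n)^{-C},$$

with $c$ small and $C$ large, omitting the logarithm if $m=2$. Then $\delta K\le1/2$ and $n\chi^2(P_+,P_-)\le1/2$. The Kullback–Leibler divergence between the two samples is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Any estimator consequently errs by at least $\delta$ with probability at least $1/4$ under one of the two distributions. As $\varepsilon^{2r}=\mathcal R_n(\bar r)$, the theorem follows. ∎
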